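\documentclass[onecolumn, 11pt, letterpaper]{article}

\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\thin}[1]{#1^{\downarrow}}

\title{Deterministic Approximation with Vanishing Loss\\ for Submodular Multiple Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The submodular multiple knapsack problem (SMKP) asks for a packing of elements into bins of arbitrary budgets that maximizes a monotone submodular function. Fairstein et al.~[ESA20] gave a randomized $(1-e^{-1}-\epsilon)$-approximation, and Sun, Zhang and Zhang~[ESA23] gave a deterministic one. Both take $n^{\mathrm{poly}(1/\epsilon)}$ time on $n$ elements, and it was left open whether the loss $\epsilon$ can be removed. We give a deterministic $(1-e^{-1}-\epsilon)$-approximation whose running time is $2^{\widetilde O(1/\epsilon^2)}$ times a fixed polynomial. This yields the ratio $1-e^{-1}-O(\log\log n/\sqrt{\log n})$ in polynomial time. We also answer the open question in the negative: with polynomially many value queries, even a randomized algorithm has ratio at most $1-e^{-1}-\Omega(1/\log^2 n)$. The best polynomial-time ratio for SMKP is therefore $1-e^{-1}-(\log n)^{-\Theta(1)}$.
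\end{abstract}

\section{Introduction}

The input of the \emph{submodular multiple knapsack problem} (SMKP) consists of $n$ elements with costs, $m$ bins with budgets, and a monotone submodular function $f$ on the elements. We must distribute some of the elements among the bins, within the budgets, so that the packed set has the largest possible value. Additive $f$ gives the \emph{multiple knapsack problem} (MKP).

The natural target for SMKP is the ratio $1-e^{-1}$. Polynomially many value queries cannot give a larger constant, even for one bin and unit costs~\cite{NW78}. The ratio is attained exactly in polynomial time under one knapsack constraint~\cite{Svi04} and under a matroid constraint~\cite{CCPV11}.

For every fixed $\epsilon>0$, Fairstein, Kulik, Naor, Raz and Shachnai~\cite{FKNRS20} obtained the ratio $1-e^{-1}-\epsilon$ for SMKP with a randomized algorithm. Sun, Zhang and Zhang~\cite{SZZ23} obtained it deterministically. Both algorithms enumerate sets of $\mathrm{poly}(1/\epsilon)$ elements, so they run in polynomial time only when the loss $\epsilon$ is a constant. Sun et al.\ removed the loss for a constant number of bins and, following~\cite{FKNRS20}, asked whether it can be removed in general.

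Our first theorem takes $\epsilon$ out of the exponent of $n$, which allows the loss to tend to zero.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm for SMKP that, given $\epsilon\in(0,1/2)$, achieves the ratio $1-e^{-1}-\epsilon$ with $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}\cdot mn^2\log^2 n$ queries. Its running time is $2^{O(\epsilon^{-2}\log^2(1/\epsilon))}$ times a fixed polynomial in the input size. In particular, SMKP has a deterministic polynomial-time algorithm with ratio
\[ 1-e^{-1}-O\left(\frac{\log\log n}{\sqrt{\log n}}\right). \]
\end{theorem}

Our second theorem shows that an inverse polylogarithmic loss is necessary.

\begin{theorem}\label{thm:lb}
There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $1\le d\le(\log n)/C$. For every randomized algorithm for SMKP that makes at most $n^d$ queries, there is an instance with $n$ elements on which its expected ratio is at most
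\[ 1-e^{-1}-\frac{2^{-Cd}}{\log^2 n}. \]
\end{theorem}

Thus the exact ratio $1-e^{-1}$ requires $n^{\Omega(\log n)}$ queries, and the question of~\cite{FKNRS20,SZZ23} has a negative answer. The theorem also implies that the exponential dependence on a power of $1/\epsilon$ in Theorem~\ref{thm:alg} cannot be avoided (Corollary~\ref{cor:eps}).

\subsection{Technique Overview}

\subsubsection{The Algorithm}

Like the algorithm of~\cite{SZZ23}, ours works in $L=O(1/\epsilon)$ rounds. It builds a fractional solution made of $L^2$ sets, each present independently with probability $1/L$. The expected value of such a solution can be computed exactly. This representation is the extended multilinear extension of Buchbinder and Feldman~\cite{BF25}. From them we also take the ideas of splitting the elements of a round among several sets and of rounding with only a few fractional elements at a time.

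To avoid enumerating elements, we guess marginal values and select the cheapest elements that attain them. We then run density greedy until a guessed gain is reached. This approach was developed for one knapsack by Badanidiyuru and Vondr\'ak~\cite{BV14} and by Ene and Nguyen~\cite{EN19}. We guess only how many elements belong to each geometric class of values, in the spirit of~\cite{CK05}, and we cap the marginal values in the greedy phase. The cap forces the greedy elements to be cheap, although the budget available to them is unknown.

The main issue is to handle many bins with a number of guesses that does not depend on $m$. We treat the $\mathrm{poly}(L)$ largest bins together, with one guess per round, and never guess which of them holds an element. For each other bin we resolve the guess on the spot, by keeping the best outcome that fits. We then round all elements in one pass, in order of cost, ignoring the bins. A grouping argument~\cite{VL81}, with a shifting of bins as in~\cite{FKNRS20}, shows that almost all the value of the rounded set can be packed. Finding that packing is an instance of the additive problem MKP.

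\subsubsection{The Lower Bound}

In our instances, bin $t$ holds either $t-1$ arbitrary elements or $t$ elements from classes at most $t$. We choose weights so that using class $t$ incurs a fixed charge, and so taking a few elements from each of many classes is expensive. The objective is assembled from a continuous form of the hard function of Nemhauser and Wolsey~\cite{NW78} (see also~\cite{Von13}). Its main term holds an algorithm to essentially $1-e^{-1}$ and enforces the charges. Its second term nests the hard function twice, hiding both the classes that the optimum uses and the optimal elements inside them. An algorithm that concentrates on few classes loses at both levels.

\subsection{Related Work}

Chekuri and Khanna~\cite{CK05} gave a PTAS for MKP, and Jansen~\cite{Jan12} gave the efficient PTAS that we use as a subroutine. For a submodular objective and one bin, Ene and Nguyen~\cite{EN19} reach $1-e^{-1}-\epsilon$ in time $(1/\epsilon)^{O(1/\epsilon^4)}n\log^2 n$.

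Fairstein, Kulik and Shachnai~\cite{FKS21} extended the randomized ratio $1-e^{-1}-\epsilon$ to a constant number of multiple knapsack constraints together with a matroid. They group elements by cost according to a fractional solution, and our packing argument is of the same kind. For \emph{identical} bins they obtained the randomized ratio $1-e^{-1}-O((\log m)^{-1/4})$. We know of no earlier polynomial-time algorithm with vanishing loss for arbitrary bins. Recently, Inamdar~\cite{Ina27} combined branching with an exactly evaluated continuous greedy process for matroid intersections and knapsacks. The running time there is exponential in the size of the solution.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and describes our fractional solutions. Section~\ref{sec:single} shows how to serve a single bin in one round. Section~\ref{sec:general} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:lb} proves Theorem~\ref{thm:lb}. Section~\ref{sec:conclusion} discusses what remains open.

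\section{Preliminaries}\label{sec:prelim}

Let $N$ be the set of elements, $c(u)>0$ the cost of $u\in N$, and $B_1,\dots,B_m$ the budgets. A set is \emph{feasible} if it can be partitioned into $S_1,\dots,S_m$ with $c(S_j)=\sum_{u\in S_j}c(u)\le B_j$ for all $j$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$. The objective $f:2^N\to\mathbb{R}_+$ is normalized, monotone and submodular. That is, $f(\emptyset)=0$ and $f(u\mid S)\ge f(u\mid T)\ge0$ for $S\subseteq T$. It is given by a value oracle, and a query or an arithmetic operation on values counts as one step. We fix an optimal set $OPT$ and let $V=f(OPT)$. The symbol $\log$ denotes the binary logarithm.

Up to the end of Section~\ref{sec:general} we use the parameters
\[ L=\lceil 34/\epsilon\rceil,\qquad \delta=1/L,\qquad b=L^3,\qquad K=L^6. \]
All ties are broken in a fixed order. We need two known facts.

\begin{lemma}[\cite{Jan12}]\label{lem:jansen}
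MKP with arbitrary budgets has a deterministic $(1-\delta)$-approximation algorithm whose running time is $2^{O(\delta^{-1}\log^4(1/\delta))}$ times a fixed polynomial in the input size.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $g$ be normalized, monotone and submodular. Every set $S$ has a partition $X_1\cup X_2$ with $|X_1|\le K$ and $g(o\mid X_1)\le g(S)/K$ for all $o\in X_2$.
\end{lemma}

\begin{proof}
Starting from $X_1=\emptyset$, add elements of $S$ with marginal value above $g(S)/K$ for as long as possible. Since $g(X_1)\le g(S)$, at most $K$ elements are added.
\end{proof}

\subsection{States and Insertions}

A \emph{state} $\sigma$ is a family of sets $A_{i,p}\subseteq N$, $1\le i,p\le L$, called \emph{bundles}. Activate each bundle independently with probability $\delta$, and let $R_\sigma$ be the union of the active bundles. The value of the state is $\Phi(\sigma)=\E f(R_\sigma)$.

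All bundles are initially empty, and round $i$ changes only $A_{i,1},\dots,A_{i,L}$. During round $i$ we define
\[ g_\sigma(X)=\frac1L\sum_{p=1}^L \E f(X\mid R_\sigma\cup A_{i,p}). \]
This function is normalized, monotone and submodular, and it can be evaluated with $2^{O(L^2)}$ queries. To \emph{insert} $u$ means to add it to the bundle $A_{i,p}$ that maximizes $\E f(u\mid R_\sigma\cup A_{i,p})$. This maximum is the \emph{gain} of the insertion, and it is at least $g_\sigma(u)$. An element may be inserted several times. The inserted elements therefore form a multiset, whose cost is counted with multiplicity.

\begin{lemma}\label{lem:insert}
Suppose that insertions of total gain $P$, all in the same round, turn $\sigma$ into $\sigma'$. Then for all $X,Y\subseteq N$:
\begin{enumerate}
\item[(a)] $\Phi(\sigma')=\Phi(\sigma)+\delta P$;
\item[(b)] $g_{\sigma'}(X\mid Y)\le g_\sigma(X\mid Y)\le f(X\mid Y)$;
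\item[(c)] $g_{\sigma'}(X)\ge g_\sigma(X)-2\delta P$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider one insertion, say of $u$ into $A_{i,p}$. Conditioned on this bundle being active, $R_\sigma$ has the unconditional distribution of $R_\sigma\cup A_{i,p}$. This gives (a). Part (b) is submodularity.

For (c), let $\Psi(\sigma)=\frac1L\sum_{p'}\E f(R_\sigma\cup A_{i,p'})$. The summand with $p'=p$ grows by $P$. Any other summand changes only when $A_{i,p}$ is active, so by submodularity it grows by at most $\delta P$. Hence $\Psi$ grows by at most $2\delta P$. On the other hand, $g_\sigma(X)+\Psi(\sigma)=\frac1L\sum_{p'}\E f(X\cup R_\sigma\cup A_{i,p'})$ does not decrease.
\end{proof}

\subsection{Domination and Thinning}

For a multiset $Y$, let $n_Y(z)$ be the number of its members of cost at least $z$. We write $Y\preceq X$ if $n_Y(z)\le n_X(z)$ for all $z$. Equivalently, the members of $Y$ can be matched to distinct members of $X$ of no smaller cost. In that case $Y$ can take the place of $X$ in any packing.

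Sort $Y$ by non-increasing cost, and let $\thin Y$ consist of the members in positions $1,L+1,2L+1,\dots$. Each of them but the first costs at most the average of the $L$ members preceding it. Thus
\begin{equation}\label{eq:thin}
n_{\thin Y}(z)=\lceil\delta\, n_Y(z)\rceil,\qquad c(\thin Y)\le\delta\,c(Y)+\max_{u\in Y}c(u),
\end{equation}
where an empty maximum is $0$. The next lemma is an application of linear grouping~\cite{VL81}.

\begin{lemma}\label{lem:thin}
If $Y$ can be packed into $Lb$ bins of budget $B$, then $\thin Y$ can be packed into $(1+2\delta)b$ such bins.
\end{lemma}

\begin{proof}
Call a member large if it costs more than $\delta B$. There are at most $L^2b$ large members. Cut them, in sorted order, into groups $G_1,\dots,G_h$ of size $b$, the last possibly smaller. Then $h\le L^2$, and each group contains at most $\delta b$ members of $\thin Y$.

For $2\le j\le h$, regard each of the $b$ members of $G_{j-1}$ as a slot of type $j$. Any member of $G_j$ fits in such a slot. Let $a_{jt}$ be the number of slots of type $j$ in bin $t$ of the given packing, and consider the linear program
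\[ \min\Big\{\sum_t x_t \;:\; x\ge0,\ \sum_t a_{jt}x_t\ge\delta b\ \text{ for }2\le j\le h\Big\}. \]
The vector $x\equiv\delta$ is feasible and has value $b$. An optimal basic solution has at most $L^2=\delta b$ nonzero entries. Taking $\lceil x_t\rceil$ copies of bin $t$ for this solution, we pack the members of $\thin Y$ in $G_2,\dots,G_h$ into $(1+\delta)b$ bins. Those in $G_1$ get one bin each, for a total of at most $(1+2\delta)b$ bins.

Now add the other members of $\thin Y$ to the $(1+2\delta)b$ bins wherever they fit. If one fits nowhere, the cost already packed exceeds $(1+2\delta)(1-\delta)bB=(b+L^2-2L)B$. This contradicts the bound $c(\thin Y)\le(b+1)B$ from~\eqref{eq:thin}.
\end{proof}

\section{The Single-Bin Case}\label{sec:single}

This section takes place inside one round. Algorithm~\ref{alg:cand} lists sequences of insertions, called \emph{candidates}, and their number depends only on $L$. We show that for any target set there is a candidate that gains nearly its value and needs no more space. The parameter $U$ is an estimate of that value. In the algorithm, $g$ refers to the current state of the run.

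\begin{algorithm}[ht]
\KwIn{state $\sigma$, number $U>0$.}
Let $h=\lceil L\ln(LK)\rceil$ and $\theta_j=(1-\delta)^jU$ for $0\le j\le h$.

\ForEach{$(k_0,\dots,k_h)\in\{0,\dots,K\}^{h+1}$}{
Start a run from a copy of $\sigma$.

\emph{Phase 1.} For $j=0,\dots,h$, repeat $k_j$ times: insert a cheapest $u$ with $g(u)\ge\theta_j$, if there is one.

\emph{Phase 2.} While some element has $g(u)>0$, insert an element maximizing $\min\{g(u),U/K\}/c(u)$.

For $a=0,\dots,L$, list the shortest prefix of the run with total gain at least $a\delta U$, if there is one.
}
\caption{\textsc{Candidates}}\label{alg:cand}
\end{algorithm}

There are at most $(L+1)(K+1)^{h+1}=2^{O(L\log^2L)}$ candidates. Every insertion has positive gain, so it enlarges a bundle, and a run has at most $nL$ insertions. Hence Algorithm~\ref{alg:cand} makes $2^{O(L^2)}n^2$ queries.

\begin{lemma}\label{lem:cand}
Let $X_1,X_2$ be disjoint sets such that $|X_1|\le K$, $g_\sigma(X_1\cup X_2)\le U$, and $g_\sigma(o\mid X_1)\le U/K$ for all $o\in X_2$. Then there is a candidate of gain at least $g_\sigma(X_1\cup X_2)-7\delta U$ for which the multisets $Y_1,Y_2$ inserted in Phases 1 and 2 satisfy
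\begin{equation}\label{eq:space}
Y_1\preceq X_1,\qquad c(Y_2)\le(1-\delta)c(X_2),\qquad c(u)\le\frac LK\,c(X_2)\ \text{ for all }u\in Y_2.
\end{equation}
\end{lemma}

\begin{proof}
We first choose the counts $k_j$ by the following process. Initially all elements of $X_1$ are unmatched. For $j=0,\dots,h$, as long as an unmatched $o\in X_1$ has $g(o)\ge\theta_j$, insert a cheapest $u$ with $g(u)\ge\theta_j$ and match this copy of $u$ to $o$. Let $k_j\le K$ be the number of insertions at threshold $\theta_j$. Phase 1 with these counts makes exactly the same insertions. Since $c(u)\le c(o)$ for each matched pair, $Y_1\preceq X_1$.

Let $\sigma_0$ be the state after Phase 1. If $o$ is matched at threshold $\theta_j$, then $g_{\sigma_0}(o)\le\theta_j/(1-\delta)$. For $j=0$ this follows from $g_\sigma(o)\le U$, and for $j\ge1$ it holds because $o$ was left unmatched at threshold $\theta_{j-1}$. An element that is never matched has $g_{\sigma_0}(o)<\theta_h\le\delta U/K$. So Phase 1 gains at least
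\begin{equation}\label{eq:phase1}
(1-\delta)\sum_{o\text{ matched}}g_{\sigma_0}(o)\ge(1-\delta)\big(g_{\sigma_0}(X_1)-\delta U\big)\ge g_{\sigma_0}(X_1)-2\delta U.
\end{equation}

Let Phase 2 insert $u_1,u_2,\dots$ and produce the states $\sigma_1,\sigma_2,\dots$. Define
\[ \kappa_t=\min\{g_{\sigma_{t-1}}(u_t),U/K\},\qquad y_t=g_{\sigma_t}(X_2\mid X_1). \]
By Lemma~\ref{lem:insert}(b), $U\ge y_0\ge y_1\ge\cdots$. Let $u_1,\dots,u_\tau$ be the longest, possibly empty, prefix of Phase 2 such that $\kappa_1+\dots+\kappa_t\le y_{t-1}-\delta U$ for all $1\le t\le\tau$.

We claim that this prefix satisfies the conditions on $Y_2$ in~\eqref{eq:space}. Assume $\tau\ge1$ and put $y=y_{\tau-1}$. Then $\delta U\le y\le U$, and $X_2$ is nonempty. For $t\le\tau$, submodularity and the assumption on $X_2$ give
\[ \sum_{o\in X_2}\min\{g_{\sigma_{t-1}}(o),U/K\}\ge\sum_{o\in X_2}g_{\sigma_{t-1}}(o\mid X_1)\ge y_{t-1}\ge y. \]
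The greedy rule therefore ensures $\kappa_t/c(u_t)\ge y/c(X_2)$. The claim follows, because
\[ c(u_t)\le\frac{U/K}{\delta U}\,c(X_2)=\frac LK\,c(X_2),\qquad \sum_{t\le\tau}c(u_t)\le\frac{y-\delta U}{y}\,c(X_2)\le(1-\delta)c(X_2). \]

Next, this prefix gains at least $\kappa_1+\dots+\kappa_\tau\ge y_\tau-2\delta U$. Indeed, if Phase 2 ends at $\sigma_\tau$, then $y_\tau=0$. Otherwise $\kappa_1+\dots+\kappa_{\tau+1}>y_\tau-\delta U$ and $\kappa_{\tau+1}\le\delta U$.

Let $P$ be the total gain from $\sigma$ to $\sigma_\tau$. By~\eqref{eq:phase1} and Lemma~\ref{lem:insert}(b),(c),
\[ P\ge g_{\sigma_\tau}(X_1\cup X_2)-4\delta U\ge g_\sigma(X_1\cup X_2)-2\delta P-4\delta U. \]
Take the candidate of this run with $a=\min\{L,\lfloor P/(\delta U)\rfloor\}$. It stops no later than $\sigma_\tau$, so it satisfies~\eqref{eq:space}. If $P\ge U$, it gains at least $U\ge g_\sigma(X_1\cup X_2)$. If $P<U$, it gains at least $P-\delta U\ge g_\sigma(X_1\cup X_2)-7\delta U$.
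\end{proof}

For a single bin we can test which candidates fit, so no branching is needed.

\begin{corollary}\label{cor:onebin}
There is a procedure \textsc{One-bin}$(\sigma,B)$ that uses $2^{O(L^2)}n^2\log n$ queries and inserts a multiset of cost at most $B$, with gain at least $(1-14\delta)g_\sigma(S)$ for every set $S$ with $c(S)\le B$.
\end{corollary}

\begin{proof}
Let $u^*$ maximize $g_\sigma(u)$ subject to $c(u)\le B$, and let $v=g_\sigma(u^*)$. If no element fits or $v=0$, insert nothing. Otherwise consider the single insertion of $u^*$ and the candidates for $U=2^jv$, $1\le j\le\lceil\log n\rceil$. Among those of cost at most $B$, execute one of largest gain.

If $g_\sigma(S)\le v$, the single insertion is good enough. Otherwise $v<g_\sigma(S)\le nv$, so some $U$ lies between $g_\sigma(S)$ and $2g_\sigma(S)$. Partition $S$ by Lemma~\ref{lem:split} for $g_\sigma$. Lemma~\ref{lem:cand} gives a candidate of cost at most $c(S)$ and gain at least $(1-14\delta)g_\sigma(S)$.
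\end{proof}

\section{The General Case}\label{sec:general}

We first show how to turn a state into a set without losing value. We then present the whole algorithm and prove that most of this set can be packed.

\subsection{Round the State}

The following procedure is pipage rounding~\cite{AS04,CCPV11} along the order of costs, made deterministic as in~\cite{BF25}.

\begin{lemma}\label{lem:round}
Let $\sigma$ be obtained from the empty state by inserting a multiset $Z$. With $2^{O(L^2)}n$ queries we can compute a set $T$ with $f(T)\ge\Phi(\sigma)$ and $T\preceq\thin Z$.
\end{lemma}

\begin{proof}
Process the elements of $N$ by non-increasing cost. We maintain a random set $R$, initially $R_\sigma$. It consists of the active bundles and of each processed element $u$ independently with some probability $x_u$. Between steps, at most one $x_u$ is fractional.

To process $u$, set $x_u=\Pr[u\in R]$ and delete $u$ from all bundles. Note that $x_u$ is at most $\delta$ times the multiplicity of $u$ in $Z$. Before this change,
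\[ \E f(R)=\E f(R\setminus\{u\})+\E\big[\mathbf 1_{u\in R}\cdot f(u\mid R\setminus\{u\})\big]. \]
As functions of the underlying independent bits, $\mathbf 1_{u\in R}$ is non-decreasing and $f(u\mid R\setminus\{u\})$ is non-increasing. By Harris's inequality~\cite{Har60}, the expectation of such a product is at most the product of the expectations. Hence the change does not decrease $\E f(R)$.

If two probabilities $x_u,x_v$ are now fractional, consider $(x_u+t,x_v-t)$ over the interval of $t$ that keeps both in $[0,1]$. By submodularity $\E f(R)$ is convex in $t$. We move to the better endpoint, where at least one of the two is integral. After all elements are processed, let $T=\{u:x_u>0\}$. Then $f(T)\ge\E f(R)\ge\Phi(\sigma)$. Each expectation involves at most $L^2+2$ random bits, which gives the query bound.

Fix $z$, and consider the moment when exactly the elements of cost at least $z$ have been processed. Their probabilities sum to at most $\delta\,n_Z(z)$, and at most one is fractional. So at most $\lceil\delta\,n_Z(z)\rceil$ are positive. A zero probability never changes again, and thus $n_T(z)\le n_{\thin Z}(z)$.
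\end{proof}

\subsection{The Final Algorithm}

Discard the elements that fit in no bin and let $v=\max_uf(\{u\})$. We may assume $v>0$, and then $v\le V\le nv$. Add bins of budget $0$ until the number of bins is a multiple of $b$ and at least $Lb$. Sort the bins by non-increasing budget and cut them into \emph{blocks} $M_1,M_2,\dots$ of $b$ consecutive bins.

Algorithm~\ref{alg:final} guesses an index $s\le L$. The blocks before $M_s$ form the \emph{head}, and those after it form the \emph{tail}. Block $M_s$ is left free to make room for the tail in the final packing. The algorithm explores every branch created in line~\ref{line:branch}.

\begin{algorithm}[ht]
\KwIn{an SMKP instance prepared as above, integer $L$.}
\ForEach{$s\in\{1,\dots,L\}$ and $U\in\{2^jv:0\le j\le\lceil\log n\rceil\}$}{
Let $\sigma$ be the empty state.

\For{round $i=1$ \KwTo $L$}{
Branch over \textsc{Candidates}$(\sigma,U)$, applying the chosen candidate to $\sigma$.\label{line:branch}

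For each tail bin $j$ in turn, update $\sigma$ by \textsc{One-bin}$(\sigma,B_j)$.
}
Compute $T=\{u_1,u_2,\dots\}$ from $\sigma$ by Lemma~\ref{lem:round}.

Give each $u_j\in T$ the profit $\pi(u_j)=f(u_j\mid\{u_1,\dots,u_{j-1}\})$.

Pack a subset of $T$ into the bins by Lemma~\ref{lem:jansen} with profits $\pi$.\label{line:pack}
}
\Return the packing of largest $f$-value over all branches.
\caption{Deterministic Algorithm for SMKP}\label{alg:final}
\end{algorithm}

Line~\ref{line:pack} makes the output feasible. To bound its value, we single out one branch.

Fix a packing of $OPT$, and let $Q_j$ be the set packed in block $M_j$. By submodularity, $\sum_{j\le L}f(Q_j\mid OPT\setminus Q_j)\le V$. So for some $s\le L$, the set $O=OPT\setminus Q_s$ has $f(O)\ge(1-\delta)V$. Take this $s$ and a value $U\in[V,2V]$. Apply Lemma~\ref{lem:split} to $f$ and the part of $O$ in the head, obtaining $X_1$ and $X_2$. By Lemma~\ref{lem:insert}(b), this one pair satisfies the assumptions of Lemma~\ref{lem:cand} in every state. The \emph{good branch} takes the candidate given by that lemma in every round.

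\begin{lemma}\label{lem:value}
On the good branch, $f(T)\ge(1-e^{-1}-31\delta)V$.
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the value after round $i$, with $\Phi_0=0$. Suppose that round $i$ starts in $\sigma$, ends in $\sigma'$ and has total gain $P$. Let $O_j$ be the part of $O$ in bin $j$. Marginal values only decrease during the round, so Lemma~\ref{lem:cand} and Corollary~\ref{cor:onebin} give
\[ P\ge g_{\sigma'}(X_1\cup X_2)-14\delta V+(1-14\delta)\sum_{j\text{ in the tail}}g_{\sigma'}(O_j)\ge g_{\sigma'}(O)-28\delta V. \]
The second inequality uses submodularity and $g_{\sigma'}(O)\le V$. The bundles of round $i$ are empty in $\sigma$, so $g_\sigma(O)\ge f(O)-\Phi_{i-1}$. By Lemma~\ref{lem:insert}(c),
\[ (1+2\delta)P\ge V'-\Phi_{i-1},\qquad\text{where }V'=(1-29\delta)V. \]
Hence $\Phi_i-\Phi_{i-1}=\delta P\ge(V'-\Phi_{i-1})/(L+2)$. Iterating this bound,
\[ V'-\Phi_L\le\Big(1-\frac1{L+2}\Big)^LV'\le e^{-L/(L+2)}V'\le(e^{-1}+2\delta)V'. \]
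The lemma follows from $f(T)\ge\Phi_L$.
\end{proof}

\begin{lemma}\label{lem:pack}
On the good branch, $T$ has a feasible subset of profit at least $(1-2\delta)\pi(T)$.
\end{lemma}

\begin{proof}
Split the insertions of all rounds into multisets as follows. Let $Y_1$ and $Y_2$ collect the insertions made in line~\ref{line:branch} in Phases 1 and 2, respectively. For $j>s$, let $Z_j$ collect those made for bins of $M_j$. By Lemma~\ref{lem:round}, \eqref{eq:thin} and the subadditivity of the ceiling function,
\[ T\preceq\thin{Y_1}\uplus\thin{Y_2}\uplus\thin{Z_{s+1}}\uplus\thin{Z_{s+2}}\uplus\cdots. \]
So $T$ has a partition into parts dominated by these multisets, one part for each.

\textbf{The head.} Each round satisfies~\eqref{eq:space}, so $n_{Y_1}\le L\,n_{X_1}$ and $\thin{Y_1}\preceq X_1$. We put $\thin{Y_1}$ in the places of $X_1$. Let $\eta=(L/K)c(X_2)$, and note that $Lb\eta=\delta\,c(X_2)$. By~\eqref{eq:thin} and~\eqref{eq:space}, every member of $\thin{Y_2}$ costs at most $\eta$, and
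\[ c(\thin{Y_2})\le(1-\delta)c(X_2)+\eta=c(X_2)-(Lb-1)\eta. \]
Place these members one by one in the room that $X_2$ occupied. If one fits nowhere, each head bin has less than $\eta$ of that room left. There are at most $Lb-1$ head bins, so the cost already placed exceeds $c(X_2)-(Lb-1)\eta$, a contradiction. Thus the first two parts of $T$ fit entirely in the head.

\textbf{The tail.} Let $j>s$, and let $B$ be the largest budget in $M_j$. The multiset $Z_j$ comes from $Lb$ calls of \textsc{One-bin}, each inserting cost at most $B$. By Lemma~\ref{lem:thin}, the part of $T$ dominated by $\thin{Z_j}$ fits in $(1+2\delta)b$ bins of budget $B$. The $b$ most profitable of these bins hold at least a $1-2\delta$ fraction of its profit. We move their contents to block $M_{j-1}$, whose budgets are all at least $B$. Different $j$ use different blocks, none of them in the head.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
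We have $\pi(T)=f(T)$, and submodularity gives $f(S)\ge\pi(S)$ for every $S\subseteq T$. By Lemmas~\ref{lem:jansen}, \ref{lem:value} and~\ref{lem:pack}, the set $S$ packed on the good branch satisfies
\[ f(S)\ge(1-\delta)(1-2\delta)f(T)\ge(1-e^{-1}-34\delta)V\ge(1-e^{-1}-\epsilon)V. \]
There are $O(L\log n)$ pairs $(s,U)$, each with $2^{O(L^2\log^2L)}$ branches. One branch makes $2^{O(L^2)}mn^2\log n$ queries. Its running time, including line~\ref{line:pack}, is $2^{O(L^2)}$ times a fixed polynomial. This gives the stated bounds. For $\epsilon=\Theta(\log\log n/\sqrt{\log n})$ we have $L^2\log^2L=O(\log n)$, so the running time is polynomial.
\end{proof}

\section{The Lower Bound}\label{sec:lb}

We construct a random objective $f$ and a fixed objective $f_0$ on the same elements and bins. We then show that every feasible set has small value under $f_0$, and that $n^d$ queries are unlikely to tell the two apart.

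\subsection{The Hiding Function}

For $0<\rho\le1/2$, $0\le x\le1$ and $y\ge0$, define
\[ H_\rho(x,y)=1-\Big(1-\frac{\max\{x-\rho,0\}}{1-\rho}\Big)\exp\Big(-\frac{y+\min\{x,\rho\}}{1-\rho}\Big), \]
\[ \Gamma_\rho(x,y)=\min\Big\{1,\frac{H_\rho(x,y)}{1-\rho}\Big\},\qquad \gamma_\rho(z)=\Gamma_\rho(0,z). \]
The argument $x$ will measure hidden elements, and $y$ the others.

\begin{lemma}\label{lem:gamma}
These functions have the following properties.
\begin{enumerate}
\item[(a)] $\Gamma_\rho(1,y)=1$. If $x\le\rho$ or $x+y\ge\ln(1/\rho)$, then $\Gamma_\rho(x,y)=\gamma_\rho(x+y)$.
\item[(b)] $\gamma_\rho$ is non-decreasing and $(1-\rho)^{-2}$-Lipschitz, $\gamma_\rho(0)=0$, and $\gamma_\rho(z)\le1-e^{-z}+2\rho$.
\item[(c)] If $x:2^N\to[0,1]$ and $y:2^N\to\mathbb R_+$ are normalized, monotone and submodular, then so is $S\mapsto\Gamma_\rho(x(S),y(S))$.
\end{enumerate}
\end{lemma}

\begin{proof}
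(a) The cases $x=1$ and $x\le\rho$ follow from the definition. Since $1-t\le e^{-t}$, we have $H_\rho(x,y)\ge1-e^{-(x+y)}$. So both $\Gamma_\rho(x,y)$ and $\gamma_\rho(x+y)$ equal $1$ when $x+y\ge\ln(1/\rho)$.

(b) The first three claims follow from $\gamma_\rho(z)=\min\{1,(1-e^{-z/(1-\rho)})/(1-\rho)\}$. By concavity, $(1-\rho)(1-e^{-z/(1-\rho)})\le1-e^{-z}$, so $(1-\rho)^2\gamma_\rho(z)\le1-e^{-z}$. Together with $\gamma_\rho\le1$, this gives the last claim.

(c) Let $E$ denote the exponential factor in $H_\rho$. The partial derivatives
\[ \partial_xH_\rho=\frac{E}{1-\rho},\qquad \partial_yH_\rho=\Big(1-\frac{\max\{x-\rho,0\}}{1-\rho}\Big)\frac{E}{1-\rho} \]
are continuous, non-negative, and non-increasing in both variables. Write $\mathbf v_S=(x(S),y(S))$. Let $S\subseteq T$ and $u\notin T$, and let $\mathbf d_S\ge\mathbf d_T\ge0$ be the increments of $\mathbf v_S$ and $\mathbf v_T$ when $u$ is added. Then
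\[ H_\rho(\mathbf v_S+\mathbf d_S)-H_\rho(\mathbf v_S)\ge H_\rho(\mathbf v_S+\mathbf d_T)-H_\rho(\mathbf v_S)\ge H_\rho(\mathbf v_T+\mathbf d_T)-H_\rho(\mathbf v_T)\ge0. \]
Scaling and truncation at a constant preserve monotonicity and submodularity, and $\Gamma_\rho(0,0)=0$.
\end{proof}

\subsection{The Hard Instance}

From now on we fix the constants
\[ \rho=\frac1{100},\quad \mu=3000,\quad \beta=\frac1{6\mu},\quad \lambda=\frac32e^{-1/3}\beta,\quad C_0=\frac{1600}{\lambda},\quad C=30C_0. \]
Let $n$ be sufficiently large and $1\le d\le(\log n)/C$. Put $i_0=\lceil\log n\rceil$, and let $i_1$ be the least integer for which $W=\sum_{i=i_0}^{i_1}1/i$ is at least $C_0d$. Put $q=(i_1+1)\mu$ and $r=\lambda W/100$. Since $W\le C_0d+1$ and $i_1+1\le i_0e^W$, we have
\begin{equation}\label{eq:params}
16d\le r\le W\le i_0,\qquad q\le n^{1/10},\qquad q^2\le2^{Cd}\log^2n.
\end{equation}
For $i_0\le i\le i_1$, define the \emph{group} $I_i=\{i\mu,\dots,(i+1)\mu-1\}$, and set $w_t=1/i$ for $t\in I_i$. Let $I$ be the union of the groups. Its largest member is $q-1$.

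\textbf{Elements and bins.} Divide the $n$ elements as evenly as possible into \emph{classes} $N_t$, $t\in I\cup\{q\}$. Each class has at least $n/(2q)\ge q^2$ elements. An element of $N_t$ costs $c_t=q^{q+1}+q^t$. For each $t\in I$ there is a bin of budget $tc_t$. These integers have $O(q\log q)$ bits. Since $t<q$, bin $t$ holds any $t-1$ elements and never holds $t+1$. It holds a set of $t$ elements exactly when all of them come from classes at most $t$.

\textbf{Weights.} An element of $N_t$ has weight $\ell_t$, where
\[ \ell_t=1-\frac{1+\beta w_t}{t}\quad(t\in I),\qquad \ell_q=1. \]
Let $\ell(S)$ be the total weight of $S$. All weights lie in $[1/2,1]$. As $w_t$ is non-increasing,
\begin{equation}\label{eq:gap}
\ell_{t'}-\ell_t\ge\frac1{t(t+1)}\qquad\text{for all classes }t<t'.
\end{equation}
Let $\Lambda=\sum_{t\in I}(t-1)$ and $k=\Lambda-\beta W$. Since $\Lambda\ge|I|\ge\mu W$, we have $W\le k\le q^2$. In particular, $r/k\le1/100$.

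\textbf{The hidden solution.} Form $J\subseteq I$ by choosing one index from each group, uniformly and independently. Then $\sum_{t\in J}w_t=W$. Given $J$, choose independent uniformly random subsets $O_t\subseteq N_t$, with $|O_t|=t$ for $t\in I$ and $|O_q|=\sum_{t\in I\setminus J}(t-1)$. Let
\[ O=O_q\cup\bigcup_{t\in J}O_t. \]
This set is feasible: bin $t$ takes $O_t$ if $t\in J$, and $t-1$ elements of $O_q$ otherwise. Since $t\ell_t=t-1-\beta w_t$, its weight is $\ell(O)=k$.

\textbf{The objectives.} For $t\in I$, let
\[ \psi_t(S)=\Gamma_\rho\Big(\frac{|S\cap O_t|}t,\frac{|S\cap(N_t\setminus O_t)|}t\Big),\qquad \phi_t(S)=\gamma_\rho\Big(\frac{|S\cap N_t|}t\Big). \]
Define
\begin{align*}
f(S)&=k\,\Gamma_{r/k}\Big(\frac{\ell(S\cap O)}k,\frac{\ell(S\setminus O)}k\Big)+\lambda W\,\Gamma_\rho\Big(\sum_{t\in J}\frac{w_t\psi_t(S)}W,\sum_{t\in I\setminus J}\frac{w_t\psi_t(S)}W\Big),\\
f_0(S)&=k\,\gamma_{r/k}\Big(\frac{\ell(S)}k\Big)+\lambda W\,\gamma_\rho\Big(\sum_{t\in I}\frac{w_t\phi_t(S)}W\Big).
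\end{align*}
By Lemma~\ref{lem:gamma}(c), both functions are normalized, monotone and submodular. The function $f_0$ does not depend on the random choices. Both terms of $f$ reach their maximum at $O$, so the optimal value under $f$ is always $V=k+\lambda W$.

\subsection{The Analysis}

\begin{lemma}\label{lem:visible}
Every feasible set $S$ satisfies $f_0(S)\le(1-e^{-1})V-\lambda W/10$.
\end{lemma}

\begin{proof}
Fix a packing of $S$. Call bin $t$ \emph{full} if it holds $t$ elements, and let $z_t\in\{0,1\}$ indicate this. For $t\in I$, an element of $S\cap N_t$ is \emph{misplaced} unless it lies in bin $t$ and that bin is full. Let $x_t$ be the number of misplaced elements of class $t$, so that $|S\cap N_t|\le tz_t+x_t$.

Give bin $t$ the reference weight $\ell_t$ if it is full, and $1$ otherwise. The number of its elements times its reference weight is at most $t-1-\beta w_tz_t$. No element weighs more than the reference weight of its bin. By~\eqref{eq:gap}, a misplaced element of class $t$ weighs at least $1/(t(t+1))$ less. Moreover $1/(t+1)\ge w_t/(2\mu)=3\beta w_t$. Hence
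\[ \Lambda-\ell(S)\ge\sum_{t\in I}\Big(\beta w_tz_t+\frac{x_t}{t(t+1)}\Big)\ge\beta\sum_{t\in I}w_t\Big(z_t+\frac{3x_t}t\Big). \]
By Lemma~\ref{lem:gamma}(b), $\gamma_\rho(1)\le2/3$ and $\gamma_\rho$ is $2$-Lipschitz. So $\phi_t(S)\le\gamma_\rho(z_t+x_t/t)\le\frac23(z_t+3x_t/t)$. Writing $\zeta=(\Lambda-\ell(S))/(\beta W)$, we obtain
\[ \sum_{t\in I}\frac{w_t\phi_t(S)}W\le\frac{2\zeta}3,\qquad \ell(S)-k=\beta W(1-\zeta). \]
Apply Lemma~\ref{lem:gamma}(b) to both terms of $f_0$. Then bound the concave function $1-e^{-z}$ by its tangent, at $z=1$ in the first term and at $z=2/3$ in the second. This gives
\[ f_0(S)\le(1-e^{-1})k+\frac{\beta W(1-\zeta)}e+2r+\lambda W\Big(1-e^{-2/3}+\frac23e^{-2/3}(\zeta-1)+2\rho\Big). \]
The two multiples of $1-\zeta$ cancel by the choice of $\lambda$. What remains is $(1-e^{-1})k+\lambda W(1-e^{-2/3}+0.04)$. Finally, $1-e^{-2/3}+0.04<0.53<1-e^{-1}-0.1$.
\end{proof}

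\begin{lemma}\label{lem:hidden}
For every fixed $S\subseteq N$, feasible or not, $\Pr[f(S)\ne f_0(S)]\le n^{-d-2}$.
\end{lemma}

\begin{proof}
Let $\widehat O=O_q\cup\bigcup_{t\in I}O_t$. Each $O_t$ has at most $q^2$ elements. So, given $J$, any $j$ specified elements all lie in $\widehat O$ with probability at most $(2q^3/n)^j$. By a union bound and~\eqref{eq:params}, every fixed set $A$ with $|A|\le q^4$ satisfies
\begin{equation}\label{eq:hit}
\Pr\big[|A\cap\widehat O|\ge r\big]\le(2q^7/n)^{\lceil r\rceil}\le n^{-r/4}.
\end{equation}
By Lemma~\ref{lem:gamma}(a), $f(S)=f_0(S)$ unless one of the following events occurs.

\textbf{Event 1:} $\ell(S)<k\ln(k/r)$ and $\ell(S\cap O)>r$. The first condition is not random, and it implies $|S|\le2k\ln k\le q^4$. The second implies $|S\cap\widehat O|\ge r$. By~\eqref{eq:hit}, the probability is at most $n^{-r/4}$.

\textbf{Event 2:} for some $t\in I$, $|S\cap N_t|<t\ln100$ and $|S\cap O_t|>\rho t$. Here $t\ln100\le q^4$ and $\rho t\ge i_0\ge r$. By~\eqref{eq:hit} for each set $S\cap N_t$, the probability is at most $qn^{-r/4}$. Outside this event, $\psi_t(S)=\phi_t(S)$ for all $t$.

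\textbf{Event 3:} $\sum_{t\in I}w_t\phi_t(S)<W\ln100$ and $\sum_{t\in J}w_t\phi_t(S)>\rho W$. Again the first condition is not random, so assume that it holds. The variable $\xi=i_0\sum_{t\in J}w_t\phi_t(S)$ is a sum of independent $[0,1]$-valued variables, one for each group. Its mean is at most $i_0W\ln(100)/\mu\le\rho i_0W/6$. The Chernoff bound gives $\Pr[\xi\ge a]\le2^{-a}$ for $a\ge6\E\xi$. So the probability is at most $2^{-\rho i_0W}\le n^{-\rho W}\le n^{-r}$.

The total probability is at most $(q+2)n^{-r/4}\le n^{1-4d}\le n^{-d-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix the random bits of the algorithm and run it on $f_0$. It queries at most $n^d$ sets and returns a feasible set $S$. None of these sets depends on the random choices in $f$. By Lemma~\ref{lem:hidden}, with probability at least $1-2/n^2$ the functions $f$ and $f_0$ agree on all of them, including $S$. In that case the algorithm also returns $S$ when run on $f$, and Lemma~\ref{lem:visible} bounds $f(S)$. Since $\lambda W\ge1600$ and $V\le2q^2$, the expected ratio is at most
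\[ 1-e^{-1}-\frac{\lambda W}{10V}+\frac2{n^2}\le1-e^{-1}-\frac1{q^2}\le1-e^{-1}-\frac{2^{-Cd}}{\log^2n}. \]
The bound survives averaging over the random bits of the algorithm. Hence it holds for some fixed $f$.
\end{proof}

\begin{corollary}\label{cor:eps}
Fix $d\ge1$. If an algorithm for SMKP achieves the expected ratio $1-e^{-1}-\epsilon$ with at most $h(\epsilon)\,n^d$ queries for every $\epsilon>0$, then $h(\epsilon)\ge2^{\Omega(1/\sqrt\epsilon)}$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
Let $n$ be the largest integer with $2^{-C(d+1)}/\log^2n>\epsilon$, so that $n=2^{\Theta(1/\sqrt\epsilon)}$. For small $\epsilon$, Theorem~\ref{thm:lb} shows that $n^{d+1}$ queries do not suffice. Therefore $h(\epsilon)>n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a deterministic polynomial-time algorithm for SMKP can come within $O(\log\log n/\sqrt{\log n})$ of the ratio $1-e^{-1}$. In the value oracle model, no polynomial-time algorithm can come within $o(1/\log^2n)$.

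Our bounds leave the exponent of $\log n$ in the optimal loss between $1/2$ and $2$. In addition, the hard instances rely on bins of different budgets. We do not know whether the exact ratio $1-e^{-1}$ is attainable in polynomial time when all budgets are equal.

\end{document}
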